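\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,stmaryrd}
\usepackage{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\1}{\mathbf{1}}
\newcommand{\argmin}{\mathop{\arg\min}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\range}[1]{\llbracket #1\rrbracket}
\newcommand{\A}[1]{\textbf{A\ref{A:#1}}}

\title{Sequential Super Learning from a short time series with an unknown
  dependency graph, and the price of finding the independent data}
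\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Consider $n$ units observed at $2t$ dates. Given the past, all observations
  have the same law. Their dependence within a date is described by a graph
  that is fixed in time, unknown, and otherwise arbitrary. We build a
  tuning-free Super Learner that learns how to weight the units while it
  learns which of $J$ fixed candidates is best for a bounded loss. If the
  graph has an independent set of size $m$, then the algorithm satisfies, in
  expectation, the oracular inequality available from $tm$ independent
  observations, up to an additive term of order $\log(en/m)/t$ whatever the
  value of $J$. No bound on the degree is needed. For $m\leq 2^{-10}n$ we
  determine the minimax rate of this problem, up to absolute constants for
  general bounded losses and up to a factor $\log n/\log(n/m)$ under a
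  variance bound. In the same range, the minimax squared error for a bounded
  mean is of order $\min\{1/t,\ 1/(tm)+\log(n/m)/t^{2}\}$. Information can
  therefore grow quadratically with the length of the series.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph*{Super Learning from a short time series.}

\citet{EBC21} study a problem that comes from the reinsurance of droughts.
The data cover a few tens of years and tens of thousands of cities, and one
wants to select the best of $J$ algorithms. Building on \citet{SL07} and
\citet{Benkeser18}, they use one-step ahead cross-validation, and they model
the dependence among the $n$ cities within a year by a graph $\calG$. Up to
iterated logarithms, the remainders in their oracular inequalities are of order
$(\log J/\mathcal{I}^{2})^{1/(2-\beta)}$. Here $\beta$ is the exponent of a
variance bound, and $\mathcal{I}^{2}$ is either $t$ or
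$n/(t^{\beta}\deg(\calG))$.

In that application the graph is unknown, and \citet{EC22} point out that even
its degree is difficult to assess. The algorithm does not need the graph,
because it gives the same weight to every city. This has a cost. One large
region that moves as a block can ruin the selection, even if all the other
cities are independent (see Section~\ref{subsec:comments}).

\paragraph*{Statistical challenges.}

A statistician who is shown an independent set of size $m$ can keep its $tm$
observations and discard the rest. Without this help, the natural idea is to
estimate the graph, but the series is too short for that. With $t$ dates one
only detects correlations of order $\sqrt{\log n/t}$ or more, and pairwise
tests cannot certify joint independence in any case. We ask whether
repetition over time can nonetheless replace knowledge of the graph, and at
what price.

We answer this question when the graph is fixed in time, the observations
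share one conditional law, the loss is bounded, and the candidates have been
trained beforehand. The price is additive and at most of order
$\log(en/m)/t$. It does not grow with the library, and it is not a square
root, even for losses whose usual rate is $t^{-1/2}$. The algorithm that pays
this price never looks for an independent set. It only learns weights that
work on the comparisons it has to make. A lower bound shows that the price is
unavoidable when $J\geq n/m\geq2^{10}$, up to an absolute constant for general
bounded losses and up to a factor $\log n/\log(n/m)$ under a variance bound.

\paragraph*{Organization of the article.}

Section~\ref{sec:theory} describes the algorithm and states the upper and
lower bounds, which Section~\ref{subsec:summary} puts into words.
Section~\ref{sec:mean} treats the estimation of a mean and uses it to combine
the new algorithm with the equally weighted one.
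Section~\ref{sec:discussion} lists what remains open. All proofs are in the
appendix.

\section{A minimax theory for an unknown dependency graph}
\label{sec:theory}

Let $\calA$ be a set of $n$ units. At date $\tau\geq1$ we observe
$(O_{\alpha,\tau})_{\alpha\in\calA}$, with values in a measurable space
$\calO$. Let $F_{\tau}$ be the $\sigma$-field generated by the data up to date
$\tau$. We write $Pf:=\int f\,dP$ and $\range{J}:=\{1,\ldots,J\}$. The letters
$c$ and $C$ denote positive absolute constants.

\begin{assumption}
  \label{A:law}
  There is a law $P$ on $\calO$ such that, for all $\alpha$ and $\tau$, the
  conditional law of $O_{\alpha,\tau}$ given $F_{\tau-1}$ is $P$.
\end{assumption}

\begin{assumption}
  \label{A:graph}
  There is a graph $\calG$ on $\calA$ such that, for all $\alpha$ and $\tau$,
  given $F_{\tau-1}$, the observation $O_{\alpha,\tau}$ is independent of the
  family of the $O_{\alpha',\tau}$ with $\alpha'\neq\alpha$ not adjacent to
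  $\alpha$.
\end{assumption}

Neither $P$ nor $\calG$ is known. We denote by $\ind(\calG)$ the largest size
of a set of pairwise non-adjacent vertices.

The library consists of $J\geq2$ candidates with losses
$\ell_{j}:\calO\to[0,1]$. The candidates may have been trained on earlier
dates, in which case everything below is conditional on those dates. Excess
risks are measured against a reference loss $\ell^{\circ}:\calO\to[0,1]$, which
need not be known:
\[
  h_{j}:=P(\ell_{j}-\ell^{\circ}),\qquad
  V_{j}:=P(\ell_{j}-\ell^{\circ})^{2},\qquad k:=1+\log J .
\]

\begin{assumption}
  \label{A:var}
  There are $\beta\in[0,1]$ and $\gamma\geq1$ such that $h_{j}\geq0$ and
  $V_{j}\leq\gamma h_{j}^{\beta}$ for all $j$ (with $0^{0}=1$).
\end{assumption}

Assumption \A{var} always holds with $\beta=0$ and $\gamma=1$, by taking the
best candidate as reference. It holds with $\beta=1$ in bounded least-squares
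regression, by taking the regression function as reference.

For a probability vector $u$ on $\calA$, set
\[
  P_{\tau}^{u}f:=\sum_{\alpha}u_{\alpha}f(O_{\alpha,\tau}),\qquad
  L(u):=\sum_{\alpha}u_{\alpha}\log(nu_{\alpha}).
\]
We call a deterministic pair $(u,m)$, with $m\geq1$, \emph{admissible} if
\begin{equation}
  \label{eq:adm}
  \Exp\left[\exp(mP_{\tau}^{u}f)\,\middle|\,F_{\tau-1}\right]\leq(Pe^{f})^{m}
  \quad\text{for all $\tau$ and all bounded measurable $f$.}
\end{equation}
Under \A{law} and \A{graph}, the observations of an independent set of size
$m$ are conditionally i.i.d. So the uniform vector $u$ on that set gives an
admissible pair, with $L(u)=\log(n/m)$.

More generally, let $u$ be uniform on any $\calA'\subset\calA$, and let
$\chi^{*}$ be the fractional chromatic number of the graph induced on
$\calA'$. Then $(u,|\calA'|/\chi^{*})$ is admissible, by the argument of
\citet{Janson04}: write $\chi^{*-1}\sum_{\alpha\in\calA'}f(O_{\alpha,\tau})$ as
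a convex combination of sums over independent sets and apply H\"older's
inequality.

\subsection{The reweighted sequential Super Learner and its oracular
  performances}
\label{subsec:SL}

\paragraph*{The algorithm.}

For a probability vector $\pi$ on $\range{J}$, write
$\ell_{\pi}:=\sum_{j}\pi_{j}\ell_{j}$. The first $t$ dates are only used to
define, for each unit and each nonnegative vector $v$ on $\calA$,
\[
  Q_{\alpha}f:=\frac1t\sum_{\tau=1}^{t}f(O_{\alpha,\tau}),\qquad
  Q^{v}f:=\sum_{\alpha}v_{\alpha}Q_{\alpha}f .
\]
The dates $t+1,\ldots,2t$ are split into phases. Each phase has a budget $B$,
equal to $1$ for the first phase, and uses
\[
  \lambda:=k/B,\qquad\eta:=\tfrac13\max\{1,1/\lambda\}.
\]
A phase starts with $\pi$ uniform on $\range{J}$, with
$w_{\alpha}=v_{\alpha}=1/n$ for all $\alpha$, and with a counter $\Gamma=0$.
At date $\tau$, starting from the current values
$\pi_{\tau},w_{\tau},v_{\tau}$, we do the following.
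\begin{enumerate}
\item \emph{Update the candidates.} Over the probability vectors $p$ on
  $\range{J}$, compute
  \begin{equation}
    \label{eq:prox}
    \pi_{\tau}^{+}:=\argmin_{p}\left\{P_{\tau}^{w_{\tau}}\ell_{p}
      +\lambda^{-1}\KL(p\|\pi_{\tau})
      +Q^{v_{\tau}}(\ell_{p}-\ell_{\pi_{\tau}})^{2}\right\}.
  \end{equation}
  Set $g_{\tau}:=\ell_{\pi_{\tau}}-\ell_{\pi_{\tau}^{+}}$,
  $K_{\tau}:=\KL(\pi_{\tau}^{+}\|\pi_{\tau})$ and
  $\pi_{\tau+1}:=\pi_{\tau}^{+}$.
\item \emph{Update the units.} Set
  \[
    w_{\alpha,\tau+1}\propto w_{\alpha,\tau}
    \left(1-\eta g_{\tau}(O_{\alpha,\tau})\right),\qquad
    v_{\alpha,\tau+1}:=v_{\alpha,\tau}
    \left(1+\tfrac12Q_{\alpha}g_{\tau}^{2}\right).
  \]
  The vector $w$ is normalized to sum to one. The vector $v$ is not.
\item \emph{Check the budget.} Add to $\Gamma$ the quantity
  \[
    \Delta_{\tau}:=P_{\tau}^{w_{\tau}}g_{\tau}-K_{\tau}/\lambda
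    -\tfrac12Q^{v_{\tau}}g_{\tau}^{2}.
  \]
  If $\Gamma>9B$, close the phase. The next one starts afresh at date
  $\tau+1$, with budget $2B$.
\end{enumerate}
Finally, draw $\widehat{j}$ from
$\widehat\pi:=t^{-1}\sum_{\tau=t+1}^{2t}\pi_{\tau}$. If the loss is convex in
the prediction, the stack with weights $\widehat\pi$ does at least as well.

The algorithm uses none of $\calG,u,m,\beta,\gamma,\ell^{\circ}$. It solves one
strictly convex problem in $J$ variables per date, and it does not search over
subsets of $\calA$. Lemma~\ref{lem:det} shows that the weights stay positive.

\paragraph*{Comparing the algorithm to an oracle that knows the independent
  units.}

\begin{theorem}[Oracular inequality without the graph]
  \label{thm:upper}
  Assume \A{law} and \A{var}. For all $t\geq1$, all $a\in\,]0,1]$ and every
  admissible pair $(u,m)$, with $L:=L(u)$,
  \begin{equation}
    \label{eq:upper}
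    \Exp[h_{\widehat j}]\leq(1+a)\min_{j}h_{j}+C\min\left\{
      \left(\frac{\gamma k}{a^{\beta}tm}\right)^{\frac1{2-\beta}}
      +\frac{1+\min\{L,\sqrt{kL}\}}{t},\
      \left(\frac{\gamma k}{a^{\beta}t}\right)^{\frac1{2-\beta}}\right\}.
  \end{equation}
  In particular, under \A{graph}, this holds with $m=\ind(\calG)$ and
  $L=\log(n/m)$.
\end{theorem}

The next result shows that each term in \eqref{eq:upper} is needed.

\begin{theorem}[Minimax rate]
  \label{thm:lower}
  Let $t\geq1$, $J\geq2$ and $\beta\in[0,1]$, and let $m$ be an integer with
  $1\leq m\leq2^{-10}n$. Set $L:=\log(n/m)$ and
  \begin{equation}
    \label{eq:rate}
    r:=\min\left\{1,\ \left(\frac{k}{tm}\right)^{\frac1{2-\beta}}
      +\frac{\min\{L,\sqrt{kL}\}}{t},\
      \left(\frac kt\right)^{\frac1{2-\beta}}\right\}.
  \end{equation}
  Let $\kappa:=1$ if $\beta=0$ and $\kappa:=\log n/L$ if $\beta>0$. There are
  a finite set $\calO$ and losses $\ell_{1},\ldots,\ell_{J}$ with the
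  following property. For every rule $\widetilde j$ based on $2t$ dates,
  possibly randomized and possibly depending on $m$ and $\beta$, there is a
  law of the data that satisfies \A{law}, \A{graph} and \A{var} with
  $\ind(\calG)\geq m$, $\gamma=1$ and $\min_{j}h_{j}=0$, and under which
  \[
    \Exp[h_{\widetilde j}]\geq c\,r/\kappa .
  \]
\end{theorem}

On this class of laws, Theorem~\ref{thm:upper} gives
$\Exp[h_{\widehat j}]\leq Cr$. So $r$ is the minimax rate up to absolute
constants if $\beta=0$. For $\beta>0$ it is the minimax rate up to constants
depending on $\varepsilon$ whenever $m\leq n^{1-\varepsilon}$.

Because the price does not grow with $J$, one can afford very large libraries.
This turns any learning algorithm for independent data into one for an unknown
graph.

\begin{corollary}[Transfer principle]
  \label{cor:transfer}
  Assume \A{law} and \A{graph}, and let an integer $m\leq\ind(\calG)$ be
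  given. Consider a class of predictors with losses in $[0,1]$ that all
  satisfy \A{var} with $\beta=1$, for one reference and one $\gamma$. Suppose
  that an algorithm with values in this class has expected excess risk
  $\mathcal{E}(N)$ on $N$ i.i.d. draws from $P$. Then from $3t$ dates, without
  knowing $\calG$, one can build a predictor whose expected excess risk is at
  most
  \[
    (1+a)\,\mathcal{E}(tm)+C\,\frac{\gamma}{a}\,\frac{\log(en/m)}{t}
    \qquad\text{for all }a\in\,]0,1].
  \]
\end{corollary}

Unlike the algorithm above, this construction enumerates subsets of $\calA$.

\subsection{Summary of Section~\ref{subsec:SL}}
\label{subsec:summary}

Suppose that $m$ of the $n$ units are independent, and that we do not know
which ones. Consider general bounded losses and a library with
$J\geq n/m\geq2^{10}$. Whenever it is below one, the minimax excess risk is of
order
\[
  \sqrt{\frac{\log J}{tm}}+\frac{\log(n/m)}{t}.
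\]
The first term is what $tm$ independent observations would give. The second is
the price of ignorance. It amounts to making arbitrarily bad predictions at
about $\log(n/m)$ of the $t$ dates, however complex the library is. In
particular, ignorance costs only a constant factor once
$t\log J\geq m\log^{2}(n/m)$. For a smaller library, the price falls to
$\sqrt{\log J\,\log(n/m)}/t$, unless the rate $\sqrt{\log J/t}$ of a single
unit is already better.

\subsection{Comments}
\label{subsec:comments}

\paragraph*{Equal weights can fail altogether.}

Let $T:=2t$ and $O=(X,Y)$. Take $X$ uniform on $\range{T}$ and, independently,
$Y=1$ with probability $3/4$ and $Y=-1$ otherwise. The library consists of all
$2^{T}$ classifiers, with the zero-one loss. At each date, half of the units
carry copies of a single observation and the other half are independent.

Let $n\to\infty$. At each value of $X$, the independent half gives the right
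label an empirical margin of $1/(4T)$. One observation of the block weighs
$1/(2T)$. Hence the equally weighted selector errs at every value that the
block visits exactly once and labels wrongly. This event has probability
$\frac14(1-1/T)^{T-1}\geq1/(4e)$, so the excess risk stays above $1/(8e)$ for
every $t$. Theorem~\ref{thm:upper}, with $\beta=1$ and $\gamma=2$, gives
$C(1/n+1/t)$.

\paragraph*{Earlier work.}

Guarantees for equally weighted data under a dependency graph involve its
degree or its fractional chromatic number
\citep{Janson04,Ralaivola10,EBC21}; see \citet{ZA22} for a survey.
\citet{Wang14} improve on equal weights for networked examples, but compute
their weights from the network. We know of no earlier guarantee in terms of
$\ind(\calG)$ that does not use the graph.

The series of one unit can also be seen as a batch of size $t$. When a
constant fraction of batches is adversarial, an error of order $t^{-1/2}$ is
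unavoidable even with infinitely many batches \citep{QV17}. When most sources
are adversarial, one needs either a list of answers or trusted data
\citep{CSV17,Das22}. Here the dependent units may be the vast majority, but
they are unbiased, and this brings the error down to order $1/t$.

Weights on data sources have been learned before. \citet{Borsos18} learn
sampling weights online to reduce variance. \citet{Tupitsa24} choose the
weights of federated clients by minimizing a validation loss, and compete with
the unknown group of useful clients up to the accuracy of that minimization.
In our setting one unit provides a validation sample of size $t$, which only
resolves differences of order $t^{-1/2}$.

\paragraph*{The ideas behind the proofs.}

The regret of the update \eqref{eq:prox} is governed by
$\sum_{\tau}P_{\tau}^{w_{\tau}}g_{\tau}$, the improvement that each step
appears to achieve on its own data. The true improvements $Pg_{\tau}$
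telescope. So a large apparent improvement is overfitting, and the update of
$w$ removes weight from the units responsible for it.

This costs $L/\eta+\eta\sum_{\tau}P_{\tau}^{u}g_{\tau}^{2}$. Bounding the last
sum through the entropy alone would give the price $\sqrt{kL}/t$, which grows
with the library. The weights $v$ remove this growth. They stiffen
\eqref{eq:prox} in a way that, up to sampling error and an additive $L$,
dominates the squared steps in the unknown norm of $L^{2}(P)$. The
stiffening is paid for by the steps that cause it.

Several ingredients are borrowed. The update of $w$ is the Prod rule of
\citet{CBMS07}. Telescoping the true risk is familiar from mini-batch mirror
descent \citep{Dekel12}, and growing a metric along the trajectory from
\citet{Duchi11}. Restarting on an observed regret certificate follows
\citet{vanErven11}. Deriving fast rates from a second-order regret bound
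follows \citet{Koolen16}.

For the lower bound we start from a model with rare shocks, common to all
units. We then plant $m$ independent units in it while hardly changing the law
of the data. Hiding a component in a mixture is standard in robust statistics.
The additional difficulty here is to do it date by date while keeping \A{law}
exactly.

\paragraph*{On the assumptions.}

Assumption \A{law} is stronger than the stationarity assumption of
\citet{EBC21}. They only require a common risk minimizer, and they allow
conditioning on a summary of each date. Some comparability between units is
needed for reweighting to help. If a block containing half of the units had
its own region of the covariate space, the risk there would have to be learned
from $2t$ observations, even with $\calG$ known.

Our candidates are frozen during the selection. The average past risk used by
\citet{EBC21} is obtained by letting $\ell_{j}$ be the average loss of the
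successive outputs of algorithm $j$ over a training period. The variance bound
passes to such averages by Jensen's inequality, but the selection then takes
further dates.

\section{Anticipating an expected cost}
\label{sec:mean}

Let $f:\calO\to[-1,1]$, for instance a rescaled cost. We want to estimate
$Pf$. Group the $2t$ dates in pairs and start from uniform weights $w_{1}$.
For $i\in\range{t}$, set
\[
  d_{\alpha,i}:=\frac{f(O_{\alpha,2i})-f(O_{\alpha,2i-1})}{2},\qquad
  e_{i}:=\sum_{\alpha}w_{\alpha,i}d_{\alpha,i},\qquad
  w_{\alpha,i+1}\propto w_{\alpha,i}\left(1-\frac{e_{i}d_{\alpha,i}}{2}\right).
\]
Our estimator and its competitor with fixed weights $u$ are
\[
  \widehat\psi:=\frac1{2t}\sum_{i=1}^{t}
  \left(P_{2i-1}^{w_{i}}+P_{2i}^{w_{i}}\right)f,\qquad
  \widehat\psi^{u}:=\frac1{2t}\sum_{\tau=1}^{2t}P_{\tau}^{u}f .
\]

\begin{theorem}
  \label{thm:mean}
  Under \A{law} alone, $\widehat\psi$ is unbiased,
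  $\Var[\widehat\psi]\leq1/t$, and for every probability vector $u$,
  \begin{equation}
    \label{eq:mean}
    \Var[\widehat\psi]\leq4\,\Var[\widehat\psi^{u}]+\frac{8L(u)}{t^{2}} .
  \end{equation}
  If $(u,m)$ is admissible, then $\Var[\widehat\psi^{u}]\leq Pf^{2}/(2tm)$.

  For an integer $1\leq m\leq2^{-10}n$, consider the laws that satisfy \A{law}
  and \A{graph} with $\ind(\calG)\geq m$. In the worst case over $f$, the
  minimax mean squared error on this class is, up to absolute constants,
  \[
    \min\left\{\frac1t,\ \frac1{tm}+\frac{\log(n/m)}{t^{2}}\right\}.
  \]
\end{theorem}

The effective sample size is thus $t$ until $t\approx\log(n/m)$. It then grows
like $t^{2}/\log(n/m)$, and equals $tm$ from $t\approx m\log(n/m)$ onward.
The pathwise bound behind \eqref{eq:mean} is of the type proved by
\citet{KW97} for exponentiated gradient. Differencing makes the loss
observable although $Pf$ is unknown.

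The bound \eqref{eq:upper} contains a term $1/t$ even when equal weights are
adequate. Theorem~\ref{thm:mean} provides a safeguard.

\begin{corollary}
  \label{cor:safe}
  Assume \A{law} and \A{var}. Let $j_{1}$ and $j_{2}$ be any two selections
  made from the first $2t$ dates. On $2t$ further dates, compute
  $\widehat\psi$ for $f=\ell_{j_{1}}-\ell_{j_{2}}$. Let $j_{3}:=j_{1}$ if
  $\widehat\psi\leq0$ and $j_{3}:=j_{2}$ otherwise. Then, for every admissible
  $(u,m)$ and all $a\in\,]0,1]$,
  \[
    \Exp[h_{j_{3}}]\leq(1+a)\,\Exp[\min\{h_{j_{1}},h_{j_{2}}\}]
    +\left(\frac{16\gamma}{a^{\beta}tm}\right)^{\frac1{2-\beta}}
    +\frac{\sqrt{8L(u)}}{t}.
  \]
\end{corollary}

Take $j_{1}=\widehat j$, and let $j_{2}$ be the equally weighted selector. The
remainder in Corollary~\ref{cor:safe} is at most of the order of the first
argument of the minimum in \eqref{eq:upper}, for the same $(u,m)$. So that
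guarantee is kept. Under \A{graph} we may also take $u$ uniform on $\calA$,
for which $L(u)=0$ and $m\geq n/\deg(\calG)$, where $\deg(\calG)$ is one plus
the maximum degree. So $j_{3}$ also competes with equal weighting, with a
remainder that vanishes for fixed $t$ as $n/\deg(\calG)\to\infty$.

\section{Discussion}
\label{sec:discussion}

When the units share one law and the graph is fixed, about $\log(n/m)$ dates
are worth as much as being told where $m$ independent units are. The
obstruction to doing better is a natural one in insurance. A shock that hits
many units at once, with frequency of order $1/t$, may not have occurred yet.

Several questions remain open. For $\beta>0$ and $m$ close to $n$, our bounds
differ by the factor $\log n/\log(n/m)$. We have not determined the price when
only a small fraction of the units is dependent. Our guarantees hold in
expectation, and the best dependence on a confidence level is unknown to us.
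The laws used in the lower bound satisfy \A{law} and \A{graph} but are not
i.i.d. across dates. Finally, we have not optimized the constants and make no
claim about the drought data, for which \A{law} would have to be relaxed to
allow covariate laws that vary across cities and years.

\appendix

\section{A classical argument on multiplicative weights}
\label{app:prod}

For positive numbers $(y_{\alpha})$ and a probability vector $u$, Jensen's
inequality gives
\begin{equation}
  \label{eq:jensen}
  \log\Big(\frac1n\sum_{\alpha}y_{\alpha}\Big)\geq
  \sum_{\alpha}u_{\alpha}\log y_{\alpha}-L(u).
\end{equation}
Let $|x_{\alpha,\tau}|\leq1/2$. Start from uniform weights and set
$w_{\alpha,\tau+1}\propto w_{\alpha,\tau}(1-x_{\alpha,\tau})$. Then
\citep{CBMS07}
\begin{equation}
  \label{eq:prod}
  \sum_{\tau}\sum_{\alpha}w_{\alpha,\tau}x_{\alpha,\tau}\leq
  L(u)+\sum_{\tau}\sum_{\alpha}u_{\alpha}
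  \left(x_{\alpha,\tau}+x_{\alpha,\tau}^{2}\right).
\end{equation}
To see this, take $y_{\alpha}=\prod_{\tau}(1-x_{\alpha,\tau})$ in
\eqref{eq:jensen}. The left-hand side equals
$\sum_{\tau}\log(1-\sum_{\alpha}w_{\alpha,\tau}x_{\alpha,\tau})$. Now use
$-x-x^{2}\leq\log(1-x)\leq-x$ for $|x|\leq1/2$. The inequality is pathwise, so
$x_{\alpha,\tau}$ may depend on $w_{\tau}$.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix an admissible pair $(u,m)$ and write $L:=L(u)$. Set
\[
  h(\pi):=\sum_{j}\pi_{j}h_{j},\qquad V(\pi):=\sum_{j}\pi_{j}V_{j},\qquad
  \calV:=\sum_{\tau=t+1}^{2t}V(\pi_{\tau}).
\]
There are four steps.

\paragraph{Step 1: deterministic bounds within a phase.}

\begin{lemma}
  \label{lem:det}
  Consider a phase with budget $B$. Let $S$ be an initial segment of its
  dates, and let $\Gamma_{S}:=\sum_{\tau\in S}\Delta_{\tau}$. Set
  $\xi:=\frac13\1\{\lambda\geq1\}$.
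  \begin{enumerate}
  \item[(a)] At every date, $\Delta_{\tau}\leq1$,
    $\|g_{\tau}\|_{\infty}^{2}\leq K_{\tau}/2$ and
    $\eta\|g_{\tau}\|_{\infty}\leq1/3$.
  \item[(b)] For every $j$,
    $\sum_{\tau\in S}P_{\tau}^{w_{\tau}}(\ell_{\pi_{\tau}}-\ell_{j})
    \leq B+1+\Gamma_{S}$.
  \item[(c)] It holds that
    \[
      \Gamma_{S}\leq4L\min\{1,\lambda\}+\sum_{\tau\in S}
      \left[P_{\tau}^{u}g_{\tau}+\xi(P_{\tau}^{u}-Q^{u})g_{\tau}^{2}
        -\frac{K_{\tau}}{2\lambda}\right].
    \]
  \end{enumerate}
\end{lemma}

\begin{proof}
  We drop the index $\tau$ when only one date is involved.

  (a) The losses lie in $[0,1]$, so
  $\|g\|_{\infty}\leq\frac12\|\pi-\pi^{+}\|_{1}\leq1$. Hence $\Delta\leq1$, and
  Pinsker's inequality gives $\|g\|_{\infty}^{2}\leq K/2$. Comparing $\pi^{+}$
  with $p=\pi$ in \eqref{eq:prox} gives
  $K/\lambda\leq P^{w}g\leq\|g\|_{\infty}$. Therefore
  $\|g\|_{\infty}\leq\min\{1,\lambda/2\}$, and $\eta\|g\|_{\infty}\leq1/3$.

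  (b) The entropy has infinite slope at the boundary of the simplex, so
  $\pi^{+}$ has full support. The derivative of the objective at $\pi^{+}$ in
  the direction of vertex $j$ therefore vanishes. Using
  $2(y-x)(z-y)=(z-x)^{2}-(z-y)^{2}-(y-x)^{2}$, this reads
  \[
    P^{w}(\ell_{\pi^{+}}-\ell_{j})
    =\frac1\lambda\log\frac{\pi_{j}^{+}}{\pi_{j}}-\frac K\lambda
    +Q^{v}(\ell_{j}-\ell_{\pi})^{2}-Q^{v}(\ell_{j}-\ell_{\pi^{+}})^{2}
    -Q^{v}g^{2}.
  \]
  Let $\Phi:=\lambda^{-1}\log(1/\pi_{j})+Q^{v}(\ell_{j}-\ell_{\pi})^{2}$, and
  let $\Phi^{+}$ be its value after the updates. Every $v_{\alpha}$ is
  nondecreasing, and the total mass of $v$ grows by exactly
  $\frac12Q^{v}g^{2}$. Since $(\ell_{j}-\ell_{\pi^{+}})^{2}\leq1$,
  \[
    \Phi^{+}\leq\lambda^{-1}\log(1/\pi_{j}^{+})
    +Q^{v}(\ell_{j}-\ell_{\pi^{+}})^{2}+\tfrac12Q^{v}g^{2}.
  \]
  Adding $P^{w}g$ to the first display now yields
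  $P^{w}(\ell_{\pi}-\ell_{j})\leq\Phi-\Phi^{+}+\Delta$. Sum over $S$. The
  potential is nonnegative and starts below $\lambda^{-1}\log J+1\leq B+1$.

  (c) By (a), we may apply \eqref{eq:prod} to
  $x_{\alpha,\tau}=\eta g_{\tau}(O_{\alpha,\tau})$. This gives
  \begin{equation}
    \label{eq:units}
    \sum_{S}P_{\tau}^{w_{\tau}}g_{\tau}\leq3L\min\{1,\lambda\}
    +\sum_{S}P_{\tau}^{u}g_{\tau}+\eta\sum_{S}P_{\tau}^{u}g_{\tau}^{2}.
  \end{equation}
  If $\lambda<1$, then $\eta g_{\tau}^{2}\leq K_{\tau}/(6\lambda)$ by (a), and
  (c) follows.

  If $\lambda\geq1$, then $\eta=\xi=1/3$. Let $W$ be the total mass of $v$
  after the dates in $S$. By \eqref{eq:jensen}, and because
  $\log(1+x/2)\geq x/3$ on $[0,1]$,
  \[
    \frac12\sum_{S}Q^{v_{\tau}}g_{\tau}^{2}=W-1\geq\log W
    \geq\frac13\sum_{S}Q^{u}g_{\tau}^{2}-L .
  \]
  Subtracting this from \eqref{eq:units} gives (c).
\end{proof}

\paragraph{Step 2: controlling the deviations.}

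We have $e^{x}\leq1+x+x^{2}$ for $|x|\leq1$. So \eqref{eq:adm} implies that,
whenever $|s|\,\|f\|_{\infty}\leq m$,
\begin{equation}
  \label{eq:mgf}
  \Exp\left[\exp\left(s(P_{\tau}^{u}-P)f-\frac{s^{2}}{m}Pf^{2}\right)
    \middle|F_{\tau-1}\right]\leq1 .
\end{equation}
For $\bi=(i,i',j,j')\in\range{J}^{4}$, define
\[
  H_{\bi}:=(\ell_{i}-\ell_{j})(\ell_{i'}-\ell_{j'}),\qquad
  f_{\bi}:=\ell_{i}-\ell_{j}+\xi H_{\bi}.
\]
Since $P(\ell_{i}-\ell_{j})^{2}\leq2(V_{i}+V_{j})$,
\[
  |H_{\bi}|\leq1,\quad PH_{\bi}^{2}\leq2(V_{i}+V_{j}),\qquad
  |f_{\bi}|\leq4/3,\quad Pf_{\bi}^{2}\leq4(V_{i}+V_{j}).
\]
Let $\nu_{\tau}:=\pi_{\tau}^{\otimes4}$ and
$\nu_{\tau}^{+}:=\pi_{\tau}\otimes\pi_{\tau}\otimes\pi_{\tau}^{+}\otimes
\pi_{\tau}^{+}$. Then $\KL(\nu_{\tau}^{+}\|\nu_{\tau})=2K_{\tau}$. Under
$\nu_{\tau}^{+}$, the average of $H_{\bi}$ is $g_{\tau}^{2}$ and that of
$f_{\bi}$ is $g_{\tau}+\xi g_{\tau}^{2}$.

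\emph{The last $t$ dates.} Consider a phase with $\lambda\leq m/6$, and set
\[
  Z_{\tau}:=\sum_{\bi}\nu_{\tau}(\bi)
  \exp\left(4\lambda(P_{\tau}^{u}-P)f_{\bi}
    -\frac{16\lambda^{2}}{m}Pf_{\bi}^{2}\right).
\]
In the other phases set $Z_{\tau}:=1$. Both $\nu_{\tau}$ and the current
budget are $F_{\tau-1}$-measurable, so \eqref{eq:mgf} gives
$\Exp[Z_{\tau}|F_{\tau-1}]\leq1$. The Donsker--Varadhan inequality states that
$\nu^{+}\varphi\leq\KL(\nu^{+}\|\nu)+\log\nu e^{\varphi}$ for all $\varphi$.
When $\lambda\leq m/6$, it yields
\begin{equation}
  \label{eq:dev:one}
  (P_{\tau}^{u}-P)(g_{\tau}+\xi g_{\tau}^{2})\leq\frac{K_{\tau}}{2\lambda}
  +\frac{16\lambda}{m}\left[V(\pi_{\tau})+V(\pi_{\tau}^{+})\right]
  +\frac{\log Z_{\tau}}{4\lambda}.
\end{equation}

\emph{The first $t$ dates.} Define the nonnegative random variable
\[
  \zeta:=\max_{\bi}\ \sup_{0<s\leq m}\
  t\left[s(P-Q^{u})H_{\bi}-\frac{s^{2}}{m}PH_{\bi}^{2}\right].
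\]
Fix $\bi$ and $x>0$. The supremum exceeds $x$ if and only if
$(P-Q^{u})H_{\bi}$ exceeds the minimum over $s\in\,]0,m]$ of
$x/(ts)+sPH_{\bi}^{2}/m$. This minimum is attained at a deterministic $s$.
Iterating \eqref{eq:mgf} over $\tau\leq t$ and applying Markov's inequality
shows that the event has probability at most $e^{-x}$. Hence
$\Prob[\zeta>x]\leq J^{4}e^{-x}$ and $\Exp[\zeta]\leq4\log J+1\leq4k$.

Averaging under $\nu_{\tau}^{+}$ gives, simultaneously for all $\tau>t$ and
all $s\in\,]0,m]$,
\begin{equation}
  \label{eq:dev:two}
  (P-Q^{u})g_{\tau}^{2}\leq
  \frac{2s}{m}\left[V(\pi_{\tau})+V(\pi_{\tau}^{+})\right]+\frac{\zeta}{st}.
\end{equation}

\paragraph{Step 3: phases with a large budget rarely close.}

Introduce the random threshold
\[
  B^{\star}:=\max\left\{1,\ \min\{L,\sqrt{kL}\},\ \frac{6k}{m},\
    \frac\zeta m,\ 6\sqrt{\frac{(k+\zeta)\calV}{m}}\right\}.
\]
For a budget $B\in\{1,2,4,\ldots\}$, let $D_{B}$ be the event that the phase
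with budget $B$ starts. Let $E_{B}\subset D_{B}$ be the event that the product
of the $Z_{\tau}$ over some initial segment of this phase reaches $e^{4}$.
Whether a phase starts at date $\tau$ is known at date $\tau-1$. So Ville's
maximal inequality for nonnegative supermartingales gives
\begin{equation}
  \label{eq:ville}
  \Prob[E_{B}]\leq e^{-4}\,\Prob[D_{B}].
\end{equation}

We claim that, outside $E_{B}$, a phase with $B\geq B^{\star}$ does not close.
In such a phase $\lambda\leq m/6$. Let $S$ be the set of its dates, except the
last one. For $\tau\in S$ we have $\pi_{\tau}^{+}=\pi_{\tau+1}$, so
\[
  \sum_{S}Pg_{\tau}\leq1\quad\text{(the sum telescopes)},\qquad
  \sum_{S}\left[V(\pi_{\tau})+V(\pi_{\tau}^{+})\right]\leq2\calV .
\]
Summing \eqref{eq:dev:two} over $S$ and optimizing in $s$ gives
\[
  \sum_{S}(P-Q^{u})g_{\tau}^{2}\leq
  \inf_{0<s\leq m}\left(\frac{4s\calV}{m}+\frac\zeta s\right)
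  \leq4\sqrt{\frac{\zeta\calV}{m}}+\frac{2\zeta}{m}\leq3B .
\]
Now insert the identity
\[
  P_{\tau}^{u}g_{\tau}+\xi(P_{\tau}^{u}-Q^{u})g_{\tau}^{2}
  =Pg_{\tau}+(P_{\tau}^{u}-P)(g_{\tau}+\xi g_{\tau}^{2})
  +\xi(P-Q^{u})g_{\tau}^{2}
\]
into Lemma~\ref{lem:det}(c), and use \eqref{eq:dev:one}. The terms
$K_{\tau}/(2\lambda)$ cancel. The last date adds at most $1$ to the counter.
Outside $E_{B}$, the final value of the counter is thus at most
\[
  2+4L\min\{1,k/B\}+\frac{32k\calV}{mB}+\frac Bk+B
  \ \leq\ 2B+4B+B+B+B=9B .
\]
Here we used that $B\geq\min\{L,\sqrt{kL}\}$ implies $L\min\{1,k/B\}\leq B$.
This proves the claim.

Let $\Sigma:=\sum_{B}B\,\1\{D_{B}\}$, which is at most $2^{t}$. The phase with
budget $2B$ starts only if the phase with budget $B$ closes. By the claim,
\[
  \Sigma\leq1+2\sum_{B<B^{\star}}B+2\sum_{B}B\,\1\{E_{B}\}
  \leq5B^{\star}+2\sum_{B}B\,\1\{E_{B}\}.
\]
By \eqref{eq:ville}, $\Exp[\Sigma]\leq5\Exp[B^{\star}]+2e^{-4}\Exp[\Sigma]$.
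Hence $\Exp[\Sigma]\leq6\Exp[B^{\star}]$.

\paragraph{Step 4: conclusion.}

The counter never exceeds $9B+1$. By Lemma~\ref{lem:det}(b), each phase
therefore contributes at most $12B$ to
$\sum_{\tau>t}P_{\tau}^{w_{\tau}}(\ell_{\pi_{\tau}}-\ell_{j})$. Since
$w_{\tau}$ and $\pi_{\tau}$ are $F_{\tau-1}$-measurable, \A{law} shows that
each summand has conditional mean $h(\pi_{\tau})-h_{j}$. With
$\bar h:=\Exp[h_{\widehat j}]$ and the Cauchy--Schwarz inequality,
\begin{equation}
  \label{eq:second:order}
  t\Big(\bar h-\min_{j}h_{j}\Big)\leq72\,\Exp[B^{\star}]\leq
  72\left(1+\min\{L,\sqrt{kL}\}+\frac{10k}{m}
    +6\sqrt{\frac{5k\,\Exp[\calV]}{m}}\right).
\end{equation}
By \A{var} and concavity, $\Exp[\calV]\leq t\gamma\bar h^{\beta}$. Put
$x:=\gamma k/(tm)$. We may assume $x\leq1$, since otherwise the bound to be
proved is trivial. Then $k/(tm)\leq(x/a^{\beta})^{1/(2-\beta)}$.

For any constant $C_{0}\geq1$,
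\[
  C_{0}\sqrt{x\bar h^{\beta}}\leq\frac{a}{1+a}\,\bar h
  +4C_{0}^{2}\left(\frac{x}{a^{\beta}}\right)^{\frac1{2-\beta}} .
\]
Indeed, the first term suffices if
$\bar h^{2-\beta}\geq C_{0}^{2}x(1+a)^{2}/a^{2}$, and the second one suffices
otherwise. Substituting into \eqref{eq:second:order} and rearranging gives the
first bound in \eqref{eq:upper}.

For the second bound, note that the definition of $\Delta_{\tau}$ gives
$\Gamma_{S}\leq\sum_{S}[P_{\tau}^{w_{\tau}}g_{\tau}-K_{\tau}/(2\lambda)]$. This
is Lemma~\ref{lem:det}(c) with $P_{\tau}^{w_{\tau}}$ in place of
$P_{\tau}^{u}$ and with $L=\xi=0$. By Jensen's inequality and \A{law}, the
predictable weights $w_{\tau}$ satisfy \eqref{eq:adm} with $m=1$. Steps 2 to 4
then apply with $m=1$ and $L=\xi=\zeta=0$, inequality \eqref{eq:dev:two} being
no longer needed. The term $1/t$ is absorbed in $k/t$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:transfer}}

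If $m=n$ the data are i.i.d., so assume $m<n$. For each subset of $m$ units,
train the algorithm on the observations of that subset during the first $t$
dates. One subset is an independent set, and its $tm$ observations are i.i.d.
with law $P$. Hence $\Exp[\min_{j}h_{j}]\leq\mathcal{E}(tm)$.

There are $J=\binom nm\leq(en/m)^{m}$ candidates, so $k/m\leq2\log(en/m)$.
Apply Theorem~\ref{thm:upper} to the remaining $2t$ dates, conditionally on
the first $t$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $T:=2t$. We prove the two lower bounds
\begin{equation}
  \label{eq:two:bounds}
  c\min\left\{1,\left(\frac k{Tm}\right)^{\frac1{2-\beta}}\right\}
  \quad\text{and}\quad
  \frac c\kappa\min\left\{1,\ \frac{\min\{L,\sqrt{kL}\}}{T},\
    \left(\frac kT\right)^{\frac1{2-\beta}}\right\}.
\end{equation}
The sum of the two minima is at least $r/2$, so the larger bound gives the
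theorem.

\paragraph{Step 1: a hypercube, and the first bound.}

Let $1\leq d\leq\lfloor\log_{2}J\rfloor$, and note that
$\lfloor\log_{2}J\rfloor\geq k/3$. Take
$\calO:=\{0\}\cup(\range{d}\times\{-1,1\})$. Index the candidates by
$j\in\{-1,1\}^{d}$, repeating some of them if $J>2^{d}$. For $b\in\,]0,1]$,
set
\[
  \ell_{j}(0):=0,\qquad\ell_{j}(i,y):=b\,\1\{j_{i}\neq y\}.
\]
For $\sigma\in\{-1,1\}^{d}$ and $\mu\in\,]0,1/2]$, let
$U_{\sigma}(i,y):=(1+\mu\sigma_{i}y)/(2d)$. Let $U$ be the uniform law on
$\range{d}\times\{-1,1\}$. The reference loss is $\ell^{\circ}=\ell_{\sigma}$,
and $\phi_{j}$ denotes the fraction of coordinates at which $j$ and $\sigma$
differ.

If $\sigma$ and $\sigma'$ differ in one coordinate, then
\[
  \KL(U_{\sigma}\|U_{\sigma'})=\frac\mu d\log\frac{1+\mu}{1-\mu}
  \leq\frac{3\mu^{2}}{d}.
\]
We use Assouad's argument \citep{Tsybakov09}. Suppose that the laws of the
data under all such pairs are within Kullback--Leibler divergence $1/8$. Then
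they are within total variation $1/4$. So any rule misses each coordinate with
probability at least $3/8$ on average over $\sigma$, and the average of
$\Exp[\phi_{\widetilde j}]$ over $\sigma$ is at least $3/8$.

For the first bound, split $\calA$ into $m$ cliques. At each date, the units
of a clique carry copies of one draw from
$P=(1-q)\delta_{0}+qU_{\sigma}$, and all these draws are independent. Choose
\[
  d:=\min\{\lfloor\log_{2}J\rfloor,Tm\},\quad
  \epsilon:=\left(\frac d{Tm}\right)^{\frac1{2-\beta}},\quad
  q:=\epsilon^{\beta},\quad\mu:=\frac{\epsilon^{1-\beta}}8,\quad b:=\frac18 .
\]
Then $h_{j}=\epsilon\phi_{j}/64$ and
$V_{j}=\epsilon^{\beta}\phi_{j}/64\leq h_{j}^{\beta}$. The divergence between
neighbors is at most $3Tmq\mu^{2}/d=3/64$. This gives the first bound in
\eqref{eq:two:bounds}.

\paragraph{Step 2: planting independent units.}

\begin{lemma}
  \label{lem:plant}
  Let $\calO$ be finite. Let $M_{1},\ldots,M_{T}$ be i.i.d. random laws on
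  $\calO$ with $\Exp[M_{\tau}]=P$ and $M_{\tau}\geq P/4$. Under $\mathbb{Q}$,
  let the $O_{\alpha,\tau}$ be independent given $(M_{\tau})$, with
  $O_{\alpha,\tau}\sim M_{\tau}$. For $\rho\in\,]0,1/4]$, define
  \[
    z_{\alpha,\tau}:=\rho\prod_{s\leq\tau}
    \frac{P(O_{\alpha,s})}{M_{s}(O_{\alpha,s})},\qquad
    \Omega_{0}:=\{z_{\alpha,\tau}\leq1/4\text{ for all }\alpha
    \text{ and all }\tau\leq T\}.
  \]
  There are laws $(\Prob_{I})_{I\subset\calA}$ of the data such that:
  \begin{enumerate}
  \item[(a)] $\Prob_{I}$ satisfies \A{law} with law $P$, and \A{graph} with
    the graph made of a clique on $\calA\setminus I$ and isolated vertices on
    $I$;
  \item[(b)] if $I$ contains each unit independently with probability $\rho$,
    then the mixture of the $\Prob_{I}$ is within total variation
    $1-\mathbb{Q}[\Omega_{0}]$ of the law of the data under $\mathbb{Q}$.
  \end{enumerate}
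\end{lemma}

\begin{proof}
  Under $\Prob_{I}$, draw $M_{\tau}$ afresh at each date. Given $M_{\tau}$ and
  the past, the units draw their observations independently. A unit in $I$
  draws from $P$. A unit $\alpha\notin I$, with $z:=z_{\alpha,\tau-1}$, draws
  from
  \[
    \frac{M_{\tau}-zP}{1-z}\quad\text{if }z\leq1/4,\qquad
    \text{and from }M_{\tau}\text{ otherwise.}
  \]
  These are probability laws because $M_{\tau}\geq P/4$. The variable $z$ is
  independent of $M_{\tau}$. So the law of $O_{\alpha,\tau}$ given the past
  observations and the past $M_{s}$ is $P$, and \A{law} follows from the tower
  property. Given $F_{\tau-1}$, the observations of the units in $I$ are
  independent of each other and of all the other observations of date $\tau$.
  This proves (a).

  In the mixture, the units are independent given $(M_{\tau})$. Consider a
  trajectory $(o_{\tau})$ of one unit along which all $z_{\tau}\leq1/4$. We
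  have
  $M_{\tau}(o_{\tau})-z_{\tau-1}P(o_{\tau})=M_{\tau}(o_{\tau})(1-z_{\tau})$ and
  $z_{0}=\rho$. The conditional probability of the trajectory is therefore
  \[
    \rho\prod_{\tau}P(o_{\tau})
    +(1-\rho)\prod_{\tau}M_{\tau}(o_{\tau})\frac{1-z_{\tau}}{1-z_{\tau-1}}
    =\big(z_{T}+1-z_{T}\big)\prod_{\tau}M_{\tau}(o_{\tau}).
  \]
  So the mixture and $\mathbb{Q}$, seen as joint laws of $(M_{\tau})$ and the
  data, coincide on $\Omega_{0}$. This proves (b).
\end{proof}

\paragraph{Step 3: a model with rare shocks.}

Choose
\[
  d:=\min\{\lfloor\log_{2}J\rfloor,\lfloor L\rfloor,T\},\qquad
  \epsilon:=\min\left\{\frac{\sqrt{dL}}T,
    \left(\frac dT\right)^{\frac1{2-\beta}}\right\},\qquad
  D:=\frac{\epsilon^{2}T^{2}}d .
\]
Then $d/T\leq\epsilon\leq1$ and $d\leq D\leq\min\{L,T\epsilon^{\beta}\}$.

Up to a constant, $\epsilon$ is at least the second minimum in
\eqref{eq:two:bounds}. Indeed, if $d=T$ then $\epsilon=1$. If
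$d=\lfloor L\rfloor$ then $\epsilon\geq L/(2T)$. In the remaining case
$d\geq k/3$.

Set
\[
  p:=\frac{D}{200T},\qquad\mu:=\frac12\sqrt{\frac dD},\qquad
  (q,b):=
  \begin{cases}
    (1,1)&\text{if }\beta=0,\\
    \left(\min\{1,8\kappa p\},\ 1/(64\kappa)\right)&\text{if }\beta>0.
  \end{cases}
\]
Then $p\mu=\epsilon/400$, $Tp\leq L/200$ and $p\leq q$. Let
$P_{0}:=(1-q)\delta_{0}+qU$. With probability $1-p$ a date is calm, and
$M_{\tau}=P_{0}$. With probability $p$ it is a shock, and
$M_{\tau}=\frac12P_{0}+\frac12\delta_{\omega}$, where $\omega\sim U_{\sigma}$.
The mean of $M_{\tau}$ is
\[
  P=\left(1-\frac p2\right)P_{0}+\frac p2U_{\sigma}.
\]
We have $P(0)\leq P_{0}(0)$. Since $U_{\sigma}\leq2U$, we also have
$P\leq(1+p/q)P_{0}\leq2P_{0}$ at the other points. In particular
$M_{\tau}\geq P/4$.

The excess risks are $h_{j}=bp\mu\phi_{j}/2=b\epsilon\phi_{j}/800$. If
$\beta=0$, \A{var} is automatic. If $\beta>0$, then
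\[
  V_{j}=b^{2}\phi_{j}(1-P(0))\leq2b^{2}q\phi_{j}\leq\frac{bp\phi_{j}}4
  \leq\frac{b\phi_{j}}{800}\,\epsilon^{\beta}\leq h_{j}^{\beta}.
\]

Under $\mathbb{Q}$, the data are generated from $(M_{\tau})$ by a mechanism
that does not involve $\sigma$. The divergence between neighbors is therefore
at most $3Tp\mu^{2}/d=3/800$. By Step 1, the average over $\sigma$ of the
$\mathbb{Q}$-expectation of $\phi_{\widetilde j}$ is at least $3/8$.

\paragraph{Step 4: the second bound.}

Apply Lemma~\ref{lem:plant} with $\rho:=8m/n$. Since $L\geq\log2^{10}$, we
have $\log(1/(4\rho))=L-\log32\geq L/2$. So $\Omega_{0}$ holds as soon as
$\log(z_{\alpha,\tau}/\rho)\leq L/2$ for all $\alpha$ and $\tau$. We bound the
contributions of the two kinds of dates under $\mathbb{Q}$.
\begin{itemize}
\item \emph{Shocks.} By Markov's inequality, with probability at least $0.95$
  there are at most $20Tp\leq L/10$ of them. Each contributes at most
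  $\log4$, for a total of at most $0.14L$.
\item \emph{Calm dates.} Each contributes at most $p/q$ if the observation is
  nonzero, and at most $0$ otherwise. If $q=1$, the total is at most
  $Tp\leq L/200$. If $q<1$, then $q=8\kappa p$ and $\kappa=\log n/L$. The
  number $N_{\alpha}$ of nonzero observations of unit $\alpha$ at calm dates
  is dominated by a binomial variable with parameters $(T,q)$, so
  $\Exp[e^{N_{\alpha}}]\leq e^{2Tq}$. With probability at least $0.99$, every
  unit has $N_{\alpha}\leq2Tq+\log(100n)$. The total is then at most
  $2Tp+2\log n/(8\kappa)\leq0.26L$.
\end{itemize}
Hence $\mathbb{Q}[\Omega_{0}]\geq0.94$. Moreover $|I|$ is binomial with mean
$8m$, so Chernoff's bound gives $\Prob[|I|<m]\leq e^{-3}<0.05$.

Under the mixture, and on average over $\sigma$, it follows that
\[
  \Exp\left[\phi_{\widetilde j}\,\1\{|I|\geq m\}\right]
  \geq\tfrac38-0.06-0.05\geq\tfrac14 .
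\]
So there are $\sigma$ and a fixed set $I$ with $|I|\geq m$ such that, under
$\Prob_{I}$, we have $\Exp[h_{\widetilde j}]\geq b\epsilon/3200$. By
Lemma~\ref{lem:plant}(a), this law satisfies the required assumptions. This is
the second bound in \eqref{eq:two:bounds}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:mean}}

Let $w$ be an $F_{2i-2}$-measurable probability vector. Set
$X:=(P_{2i-1}^{w}-P)f$ and $X':=(P_{2i}^{w}-P)f$. By \A{law}, these are
successive martingale differences. So $(X+X')/2$ and
$(X'-X)/2=\sum_{\alpha}w_{\alpha}d_{\alpha,i}$ have the same second moment.

Apply this to $w=w_{i}$ and to $w=u$, and write
$e_{i}^{u}:=\sum_{\alpha}u_{\alpha}d_{\alpha,i}$. Both estimators are
unbiased, and
\[
  \Var[\widehat\psi]=\frac1{t^{2}}\sum_{i}\Exp[e_{i}^{2}]\leq\frac1t,\qquad
  \Var[\widehat\psi^{u}]=\frac1{t^{2}}\sum_{i}\Exp[(e_{i}^{u})^{2}].
\]
Inequality \eqref{eq:prod} with $x_{\alpha,i}=e_{i}d_{\alpha,i}/2$ gives
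\[
  \frac12\sum_{i}e_{i}^{2}\leq L(u)+\frac12\sum_{i}e_{i}e_{i}^{u}
  +\frac14\sum_{i}e_{i}^{2}.
\]
Since $e_{i}e_{i}^{u}\leq e_{i}^{2}/4+(e_{i}^{u})^{2}$, we obtain
$\sum_{i}e_{i}^{2}\leq8L(u)+4\sum_{i}(e_{i}^{u})^{2}$. This proves
\eqref{eq:mean}.

If $(u,m)$ is admissible, apply \eqref{eq:adm} to $s(f-Pf)$, take
expectations, and compare the terms of order $s^{2}$ as $s\to0$. This gives
$\Var[P_{\tau}^{u}f]\leq Pf^{2}/m$, and hence
$\Var[\widehat\psi^{u}]\leq Pf^{2}/(2tm)$. The minimax upper bound follows by
taking $u$ uniform on an independent set of size $m$.

For the lower bound, take the losses given by Theorem~\ref{thm:lower} for
$J=2$ and $\beta=0$, and let $f:=\ell_{1}-\ell_{2}$. The sign of any estimator
$\widetilde\psi$ of $Pf$ selects a candidate whose excess risk is at most
$|\widetilde\psi-Pf|$. So under some law of the class,
\[
  \Exp|\widetilde\psi-Pf|\geq
  c\min\left\{\frac1{\sqrt t},\ \frac1{\sqrt{tm}}
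    +\frac{\sqrt{\log(n/m)}}{t}\right\}.
\]
Square both sides and apply Jensen's inequality.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:safe}}

Work conditionally on $j_{1}$, $j_{2}$ and the first $2t$ dates. Let
$h:=\min\{h_{j_{1}},h_{j_{2}}\}$ and $x:=|Pf|$. Choosing the worse candidate
costs $x$, and it requires $|\widehat\psi-Pf|\geq x$. If $x\leq ah$, the cost
is at most $ah$.

Otherwise $h+x\leq2x/a$, and \A{var} gives
$Pf^{2}\leq4\gamma(h+x)^{\beta}\leq8\gamma x^{\beta}/a^{\beta}$. By
Theorem~\ref{thm:mean}, $\Var[\widehat\psi]\leq A_{1}x^{\beta}+A_{2}$, where
$A_{1}:=16\gamma/(a^{\beta}tm)$ and $A_{2}:=8L(u)/t^{2}$. By Chebyshev's
inequality, the expected cost is at most
\[
  \min\left\{x,\ A_{1}x^{\beta-1}+\frac{A_{2}}x\right\}
  \leq\min\{x,A_{1}x^{\beta-1}\}+\min\left\{x,\frac{A_{2}}x\right\}
  \leq A_{1}^{\frac1{2-\beta}}+\sqrt{A_{2}} .
\]
Taking expectations finishes the proof.\hfill$\square$

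\end{document}
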